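# On-Line Policy Iteration with a Lookahead That Foresees Its Own Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-line policy iteration (PI), each control applied to the system is also written into the base policy. A multistep plan therefore alters the policy that is used to evaluate it. We ask whether the lookahead should take this into account, for finite problems with discount factor $\alpha$, lookahead length $\ell\ge2$, and exact policy evaluation. For deterministic systems, a lookahead that simulates its own updates converges finitely for all $\alpha$ and $\ell$, to a locally optimal policy that is at least as good as every earlier policy. Ordinary lookahead has no such guarantee. Whenever $\alpha+\alpha^\ell>1$, it oscillates forever on some deterministic problems, and on others it multiplies the error of the initial policy by an arbitrarily large factor. For stochastic systems the advantage disappears: each of the two methods converges with probability one on all problems if and only if $\alpha+\alpha^\ell\le1$.

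## 1. ON-LINE POLICY ITERATION WITH LOOKAHEAD FOR DISCOUNTED PROBLEMS

We study the on-line PI algorithm of Bertsekas [Ber21] with $\ell$-step lookahead, an extension that is suggested but not analyzed in that paper. The algorithm stores a policy, uses its cost function to select a control at the current state, and overwrites the control stored at that state. By the time an $\ell$-step plan has been carried out, the stored policy may have changed. There are thus two ways to evaluate a plan:

(a) *Ordinary lookahead* continues the plan with the policy that is stored now.

(b) *Update-aware lookahead* continues the plan with the policy that will be stored once the plan has been carried out.

Both methods keep a single policy and change it only at the current state. For $\ell\ge2$, we show that the policy is guaranteed to converge in exactly the following cases.

| | All deterministic problems | All stochastic problems |
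|---|---|---|
| Ordinary | $\alpha+\alpha^\ell\le1$ | $\alpha+\alpha^\ell\le1$ |
| Update-aware | all $\alpha$ and $\ell$ | $\alpha+\alpha^\ell\le1$ |

For example, with $\alpha=0.9$, ordinary lookahead converges for $\ell=1$ and for $\ell\ge22$, and can oscillate for every length in between.

The closest works are [Ber21] and Chang [Cha21], which establish convergence for $\ell=1$. Chang's algorithm is the one-step case of (b). A finite horizon form of on-line PI is given in [LCL26]. Efroni, Dalal, Scherrer, and Mannor show that multistep PI is monotone when all states are updated together [EDS18a], but need not be monotone under soft updates [EDS18b]. Sufficient lookahead lengths for PI with incomplete evaluation appear in [EDS19] and [WiS23], and the quantity $\alpha+\alpha^\ell$ is a special case of an error factor in [EDS19]. Williams and Baird [WiB93] showed that asynchronous PI can cycle, using incomplete evaluation and a prescribed order of updates. In our setting the evaluation is exact, and the order of updates is generated by the system itself.

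We use the model of [Ber21]. There are finitely many states $x$, finite control sets $U(x)$, transition probabilities $p_{xy}(u)$, costs $g(x,u,y)$, and a discount factor $\alpha\in(0,1)$. The problem is *deterministic* if each $p_{xy}(u)$ is 0 or 1. We denote by $J_\mu$ the cost function of a stationary policy $\mu$, by $J^*$ the optimal cost function, and by $\|\cdot\|$ the sup-norm. We write

$$H(x,u,J)=\sum_y p_{xy}(u)\big(g(x,u,y)+\alpha J(y)\big),$$

$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\min_{u\in U(x)}H(x,u,J).$$

The operators $T_\mu$ and $T$ are monotone contractions of modulus $\alpha$, with fixed points $J_\mu$ and $J^*$ [Put94]. In particular, $T^jJ_\mu$ is nonincreasing in $j$.

For any vector $W$, define the residual $r_W(x,u)=H(x,u,W)-W(x)$. By telescoping along the trajectory $y_0=x,y_1,\ldots$ of $\mu$, we have

$$J_\mu(x)-W(x)=E\Big\{\sum_{t=0}^\infty\alpha^t\,r_W\big(y_t,\mu(y_t)\big)\Big\}.\tag{1.1}$$

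Following [Ber21], we say that $\mu$ is *locally optimal* over a set $X$ if $TJ_\mu=J_\mu$ on $X$.

## 2. TWO LOOKAHEAD VARIANTS OF ON-LINE POLICY ITERATION

Let $\mu[x,u]$ be the policy obtained from $\mu$ by storing $u$ at $x$. Given $(x_k,\mu^k)$, both algorithms select a control $u_k$, set $\mu^{k+1}=\mu^k[x_k,u_k]$, and apply $u_k$ to generate $x_{k+1}$. We abbreviate $J_{\mu^k}$ as $J_k$, and denote by $\bar X$ the set of states visited infinitely often.

With ordinary lookahead, $u_k$ minimizes the Q-factor

$$H\big(x_k,u,T^{\ell-1}J_k\big).$$

For update-aware lookahead, we define

$$V^0_\mu=J_\mu,\qquad V^j_\mu(x)=\min_{u\in U(x)}H\big(x,u,V^{j-1}_{\mu[x,u]}\big),\quad j\ge1,$$

and $u_k$ minimizes the Q-factor

$$H\big(x_k,u,V^{\ell-1}_{\mu^k[x_k,u]}\big).$$

In both cases the stored control is kept if it attains the minimum. When the lookahead tree is enumerated, each method evaluates one policy from one state at each leaf.

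Equation (1.1) with $W=J_\mu$ shows that

$$J_{\mu[x,u]}(x)<J_\mu(x)\quad\text{if and only if}\quad H(x,u,J_\mu)<J_\mu(x).\tag{2.1}$$

Thus for $\ell=1$ both methods are instances of the algorithm of [Ber21].

Taking $u=\mu(x)$ gives $V^1_\mu\le V^0_\mu$, so $V^{j+1}_\mu\le V^j_\mu$ for all $j$ and $\mu$ by induction. Hence the update-aware method satisfies

$$H\big(x_k,u_k,V^\ell_{\mu^{k+1}}\big)\le V^\ell_{\mu^k}(x_k)\le J_k(x_k).\tag{2.2}$$

This is the usual improvement inequality for rollout [Ber20], applied to the system with state $(x,\mu)$. The Q-factor of the stored control is at most $J_k(x_k)$, so this control is kept whenever the second inequality in (2.2) holds with equality.

### *Convergence for Deterministic Systems*

With multistep lookahead, $J_k$ may increase, because the first control of a plan is stored before the others. We obtain a monotone sequence by giving credit for the unfinished plan.

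Consider a deterministic problem, and let $g_k$ be the cost incurred at time $k$. With $w_k=V^\ell_{\mu^k}(x_k)$, Eq. (2.2) reads

$$g_k+\alpha w_{k+1}\le w_k\le J_k(x_k).\tag{2.3}$$

Let $F_k(x)$ be the cost of following $\mu^k$ from $x$ until $x_k$ is reached, and then stopping at cost $w_k$. If this takes $\tau\in\{0,1,\ldots,\infty\}$ steps, then

$$F_k(x)=J_k(x)-\alpha^\tau\big(J_k(x_k)-w_k\big).\tag{2.4}$$

**Proposition 2.1:** For update-aware lookahead on a deterministic problem,

$$F_{k+1}\le F_k\le J_k\qquad\text{for all }k.$$

Moreover, the discounted cost incurred from time $k$ onward is at most $J_j(x_k)$ for every $j\le k$.

**Proof:** Equations (2.3) and (2.4) give $F_k\le J_k$. We claim that

$$F_{k+1}\le T_{\mu^{k+1}}F_{k+1}.\tag{2.5}$$

Equality holds at all states other than $x_{k+1}$. Let $b=J_{k+1}(x_{k+1})-w_{k+1}\ge0$. By Eq. (2.4), $F_{k+1}\ge J_{k+1}-b$, so

$$(T_{\mu^{k+1}}F_{k+1})(x_{k+1})\ge J_{k+1}(x_{k+1})-\alpha b\ge w_{k+1}.$$

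This proves the claim. Since $\mu^{k+1}$ leads from $x_k$ to $x_{k+1}$ with certainty, Eq. (2.5) yields

$$F_{k+1}(x_k)\le g_k+\alpha w_{k+1}\le w_k.\tag{2.6}$$

Let $\Phi J$ equal $w_k$ at $x_k$, and $T_{\mu^k}J$ elsewhere. Then $\Phi$ is a monotone contraction with fixed point $F_k$. The policies $\mu^k$ and $\mu^{k+1}$ agree outside $x_k$, so Eqs. (2.5) and (2.6) give $F_{k+1}\le\Phi F_{k+1}$. Iterating $\Phi$, we obtain $F_{k+1}\le F_k$.

Finally, by Eq. (2.3), the cost incurred from time $k$ is at most $w_k=F_k(x_k)\le F_j(x_k)\le J_j(x_k)$. **Q.E.D.**

We can now show convergence without any restriction on $\alpha$ or $\ell$.

**Proposition 2.2:** For update-aware lookahead on a deterministic problem, $\mu^k$ equals some policy $\bar\mu$ for all large $k$. We have $J_{\bar\mu}\le J_k$ for all $k$, and

$$(T^\ell J_{\bar\mu})(x)=J_{\bar\mu}(x)\qquad\text{for all }x\in\bar X.\tag{2.7}$$

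In particular, $\bar\mu$ is locally optimal over $\bar X$.

**Proof:** The vector $F_k$ is determined by $(x_k,\mu^k)$, so it takes finitely many values. By Prop. 2.1, it equals some $F$ for all large $k$. For such $k$, equality holds throughout Eq. (2.6), so $F=T_{\mu^{k+1}}F$ at $x_k$. The same equation holds at the other states by the definition of $F_k$. Hence $F=J_{k+1}$ and $w_{k+1}=J_{k+1}(x_{k+1})$, so the stored control is kept from then on. The limit satisfies $J_{\bar\mu}=F\le F_j\le J_j$ for all $j$, and $V^\ell_{\bar\mu}=J_{\bar\mu}$ on $\bar X$.

To obtain Eq. (2.7), it suffices to show that $V^\ell_\mu\le T^\ell J_\mu$ for every $\mu$. Let $v_0=x,v_1,\ldots,v_\ell$ be an optimal path for ordinary lookahead, and let $c_i=(T^{\ell-i}J_\mu)(v_i)$. Let $j$ be the first index at which the path repeats a state, with $j=\ell$ if there is none. Let $\nu$ be $\mu$ overwritten with the first $j$ controls of the path.

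Define $G(v_i)=c_i$ for $i<j$, and $G=J_\mu$ elsewhere. Since $T^iJ_\mu$ is nonincreasing in $i$, we have $G\le J_\mu$ and $G(v_j)\le c_j$. It follows that $T_\nu G\le G$, so $J_\nu\le G$. Therefore

$$V^\ell_\mu(x)\le V^j_\mu(x)\le J_\nu(x)\le c_0=(T^\ell J_\mu)(x).\qquad\textbf{Q.E.D.}$$

Condition (2.7) is stronger than local optimality. With $\ell=2$, it already excludes the suboptimal limit in the three-state example of [Ber21].

### *Convergence for Stochastic Systems*

Equation (2.6) relies on the next state being the only possible successor. Without this property, we need a sufficiently long lookahead.

**Proposition 2.3:** Let $\alpha+\alpha^\ell\le1$. For either method, with probability one, $\mu^k$ converges finitely to a policy that is locally optimal over $\bar X$. Moreover,

$$\|J_k-J^*\|\le\frac{\|J_0-J^*\|}{1-\alpha}\qquad\text{for all }k.\tag{2.8}$$

**Proof:** Call a triple $(x,\mu,u)$ *recurrent* if it equals $(x_k,\mu^k,u_k)$ infinitely often. With probability one, only transitions of positive probability occur, and each recurrent triple is followed infinitely often by each $y$ with $p_{xy}(u)>0$. Fix such a sample path.

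Consider the restricted problem that allows, at $x\in\bar X$, the controls applied there infinitely often, and at $x\notin\bar X$, only the control finally stored there. No allowed control leads out of $\bar X$. Let $\nu$ be optimal for the restricted problem, and let $\bar J=J_\nu$.

Choose $\bar k$ so that all states of $\bar X$ are visited before $\bar k$, and so that for $k\ge\bar k$ the current triple is recurrent and $\mu^k$ uses only allowed controls. Then $T\bar J\le\bar J\le J_k$ for $k\ge\bar k$. We will use the following property:

(P) For $k\ge\bar k$, both $x_{k-1}$ and $x_k$ are reachable under $\mu^k$ from every $x\in\bar X$.

This is the last-exit argument familiar from random spanning trees [Ald90]. Let $Y$ be the set reachable from $x$, including $x$, and let $t<k$ be the last time with $x_t\in Y$. The control stored at $x_t$ is still $u_t$, so $x_{t+1}\in Y$. This forces $t=k-1$.

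*Ordinary lookahead.* Let $W=T^{\ell-1}\bar J$, so that $TW\le W\le\bar J$. Let $\omega=\max_{k\ge\bar k}\|J_k-\bar J\|$. For $k\ge\bar k$,

$$r_W(x_k,u_k)\le(T^\ell J_k)(x_k)-(T^\ell\bar J)(x_k)\le(1-\alpha)\|J_k-\bar J\|.\tag{2.9}$$

Thus every allowed control on $\bar X$ has residual at most $(1-\alpha)\omega$.

Suppose that $\omega>0$, and take $k>\bar k$ with $\|J_k-\bar J\|=\omega$. Outside $\bar X$ we have $J_k-\bar J\le\alpha\omega$, so the norm is attained at some $x\in\bar X$. By Eq. (1.1),

$$\omega=J_k(x)-\bar J(x)\le J_k(x)-W(x)\le\omega.$$

Hence $\bar J(x)=W(x)$, and the residual of $\mu^k$ equals $(1-\alpha)\omega$ at every state reachable from $x$. By (P), $r_W(x_{k-1},u_{k-1})=(1-\alpha)\omega$, and Eq. (2.9) gives $\|J_{k-1}-\bar J\|=\omega$.

Since $k$ can be taken arbitrarily large, backward induction shows that every allowed control on $\bar X$ has residual $(1-\alpha)\omega$. Applying Eq. (1.1) to $\nu$ gives $\bar J(x)=W(x)+\omega$, a contradiction.

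Thus $J_k=\bar J$ for $k\ge\bar k$. The Q-factors no longer change, so by the tie-breaking rule $\mu^k$ converges finitely to some $\bar\mu$. On $\bar X$ we have $T_{\bar\mu}W=TW\le W$, and therefore $J_{\bar\mu}\le TW=T^\ell J_{\bar\mu}$. This implies local optimality.

*Update-aware lookahead.* Allowed controls satisfy $r_{\bar J}\ge0$. Let $\eta$ be the minimum of $V^\ell_\mu(x)-\bar J(x)$ over recurrent triples. For each such triple, Eq. (2.2) gives

$$V^\ell_\mu(x)-\bar J(x)\ge r_{\bar J}(x,u)+\alpha\eta.\tag{2.10}$$

Hence $\eta\ge\alpha\eta$, so $\eta\ge0$.

Let $\Delta$ be the largest value of $r_{\bar J}$ over allowed controls on $\bar X$. Suppose that $\Delta>0$, and take $k\ge\bar k$ with $r_{\bar J}(x_k,u_k)=\Delta$. Using $\nu$ for the $\ell$ lookahead steps, we obtain from Eq. (2.10)

$$\Delta\le V^\ell_{\mu^k}(x_k)-\bar J(x_k)\le\alpha^\ell E\big\{J_{\mu'}(y)-\bar J(y)\big\}.$$

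Here $y\in\bar X$ is the state reached, and $\mu'$ is $\mu^k$ overwritten with $\nu$ at the states passed, which include $x_k$. By (P), some overwritten state is reachable from $y$ under $\mu'$, and the residual there is zero. Equation (1.1) then gives $J_{\mu'}(y)-\bar J(y)<\Delta/(1-\alpha)$. This contradicts $\alpha^\ell\le1-\alpha$.

Thus $\Delta=0$, and $J_k=\bar J$ for $k\ge\bar k$. Since $\eta\ge0$, we have $V^\ell_{\mu^k}(x_k)=J_k(x_k)$, so the policy no longer changes. Also $V^1_{\mu^k}(x_k)=J_k(x_k)$, which gives local optimality by Eq. (2.1).

*The bound (2.8).* Let $\epsilon=\|J_0-J^*\|$. All controls of $\mu^0$ satisfy $r_{J^*}\le\epsilon$. Suppose the same is true of $\mu^k$. Then $\mu^k$, with or without some controls overwritten by optimal ones, has cost at most $J^*+\epsilon/(1-\alpha)$. Using optimal controls in the lookahead shows that the least Q-factor is at most $J^*(x_k)+\epsilon$. The Q-factor of $u_k$ is at least $H(x_k,u_k,J^*)$, so $r_{J^*}(x_k,u_k)\le\epsilon$. The bound follows by induction. **Q.E.D.**

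## 3. COUNTEREXAMPLES TO CONVERGENCE AND COST IMPROVEMENT

We now show that both conclusions of Prop. 2.3 fail for all other $\alpha$ and $\ell\ge2$.

**Proposition 3.1:** Let $\ell\ge2$ and $\alpha+\alpha^\ell>1$.

(a) For every $C>0$, there are a deterministic problem and an initial pair $(x_0,\mu^0)$, with $\|J_0-J^*\|=1$, such that ordinary lookahead ends at a policy $\bar\mu$ and stays forever at a state $s$ with $J_{\bar\mu}(s)-J^*(s)=C$.

(b) There are a deterministic problem and an initial pair for which $J_k$ does not converge under ordinary lookahead.

(c) Both statements hold with probability one for update-aware lookahead, with stochastic problems whose transition probabilities are $0$, $1/2$, or $1$.

No ties occur in any of these runs.

The proof occupies the rest of the section. We construct the deterministic and stochastic versions together, from three components. A *latch* raises its own cost when visited. An *amplifier* combines many such increases into a large one. A *sequencer* directs the system to restore used components. We analyze ordinary lookahead in both versions, and treat update-aware lookahead at the end.

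### *Conventions*

We describe problems by nodes and arcs. An arc of length $L$ and cost $c\ge0$ from $x$ to $y$ is a control at $x$ that costs $c$ and leads to $y$ through $L-1$ private states, each with a single cost-free control. Costs are zero unless specified. Each arc is *short* ($L=1$) or *long* ($L\ge\ell$).

Let $J$ be the cost function of the stored policy. The Q-factor of an arc satisfies

$$Q=c+\alpha^LJ(y)\ \ \text{(long)},\qquad c\le Q\le c+\alpha(TJ)(y)\ \ \text{(short)},\tag{3.1}$$

where the last inequality uses $\ell\ge2$. A control may also choose between two arcs by a fair coin, and its Q-factor is then the average.

A *jump* is an arc of very large length $N$. We calculate costs and Q-factors as if no further cost accrued after a jump, although the system does proceed to the jump's end node. The resulting error is at most a constant times $\alpha^N$. The number of node-policy pairs is finite and independent of $N$, and all our comparisons will be strict. The calculated decisions are therefore the true ones for large $N$.

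We also use a small number $\delta=\alpha^M$. The symbols $O$, $o$, and $\Theta$ refer to $M\to\infty$ with the set of nodes fixed. We choose the nodes first, then $M$, and then $N$.

### *Latches*

A latch consists of a node called the *gate* and one or two nodes called *cells*. The gate has a long *signal arc*, and a short arc of cost $\delta^6$ to the cells. Each cell has a long *source arc*, and a jump to a node called the *target* of the latch.

- In the deterministic version there is one cell. Its jump has a specified cost $c$, and it also has a *return arc* of length $\ell$ to the gate.
- In the stochastic version there are two cells, and the short arc leads to each with probability $1/2$. Their jumps cost $\delta^6$.

The latch is *armed* if the signal and source arcs are stored.

Suppose that the system enters the gate of an armed latch. Assume that the signal arc has Q-factor $\sigma=\Theta(\delta^5)$, that each source arc has Q-factor $S=\Theta(1)$, and that these do not depend on the controls stored in the latch. In the deterministic version assume also that $c\le\alpha^{\ell+2}S$.

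In the deterministic version, the lookahead sees the return arc. The short arc thus has Q-factor at most $\delta^6+\alpha^{\ell+1}\sigma<\sigma$, and is selected. This update raises the cost of the gate to $\delta^6+\alpha S$. At the cell, the return arc now has Q-factor at least $\alpha^{\ell+1}S>c$, and the source arc has Q-factor $S>c$. The plan is abandoned and the jump is selected.

In the stochastic version, the short arc has Q-factor at most $2\delta^6<\sigma$, and is selected. The cell that is reached selects its jump, while the other cell retains its source arc.

In both cases we say that the latch *fires*. The system moves to the target, and the gate is left with cost

$$\alpha c+\delta^6\ \ \text{(deterministic)},\qquad \alpha S/2+O(\delta^6)\ \ \text{(stochastic)}.\tag{3.2}$$

### *Amplifiers*

Fix $\beta$ with $1-\alpha<\beta<\alpha^\ell$. Let $D_0=\alpha^{2\ell+3}$ in the deterministic version and $D_0=\alpha^{\ell+1}/2$ in the stochastic version. Set

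$$D_t=(\alpha+\beta)^tD_0,$$

and note that $D_t\to\infty$.

An amplifier with input node $a$ and exit node $s$ is a complete binary tree of height $h$, whose leaves are gates of latches.

- All signal and source arcs lead to $a$, with lengths $5M$ and $\ell$, respectively. In the deterministic version, $c=\alpha^{2\ell+2}$.
- An inner node of height $t$ has an arc of length $\ell$ to its left child, and a short arc of cost $\beta D_{t-1}$ to its right child.
- The target of the $i$th latch from the left is the lowest common ancestor of leaves $i$ and $i+1$. The target of the last latch is $s$.

A subtree is *armed* if its latches are armed and its inner nodes point left. In the next two lemmas, $J(a)$ is assumed not to depend on the controls stored in the components under discussion.

**Lemma 3.1:**

(a) Let $J(a)=1$. If the system enters the root of an armed subtree of height $t$, it fires the latches of that subtree from left to right and leaves by the jump of the last one. The root of the subtree then has cost $D_t+o(1)$.

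(b) Let $J(a)=O(\delta^7)$, and suppose that all latches have fired. If the system enters in turn each cell, each gate, and each inner node in order of increasing height, the amplifier becomes armed. Each entry leads to $a$. In the stochastic version, repeating an entry changes nothing.

**Proof:** (a) For $t=0$ this is Eq. (3.2). Let $t\ge1$. Both children have cost $O(\delta^5)$, so the system goes left. By induction it raises the cost of the left child to $D_{t-1}+o(1)$, and the last jump returns it to the root of the subtree. The left arc now has Q-factor $\alpha^\ell D_{t-1}+o(1)$, while the right arc has Q-factor at most $\beta D_{t-1}+o(1)$. The system goes right. By induction again, the root ends with cost $(\beta+\alpha)D_{t-1}+o(1)$.

(b) At a cell, the source arc has Q-factor $O(\delta^7)$. Every other arc has Q-factor at least $\alpha^\ell\delta^6$, since the gate still stores its short arc. At a gate, the signal arc has Q-factor $o(\delta^6)$, and the short arc at least $\delta^6$. At an inner node, the left subtree is already armed, so the left arc has Q-factor $o(1)$, and the right arc at least $\beta D_0$. The same comparisons apply at the nodes met on the way to $a$, and on repeated entries in the stochastic version. **Q.E.D.**

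**Proof of Prop. 3.1(a):** Take an amplifier with $\alpha^\ell D_h>C$. Give $a$ two self-transitions, with costs $0$ and $1-\alpha$. Give $s$ an arc of length $\ell$ to the root, and a self-transition of cost $(1-\alpha)C$.

Let $\mu^0$ arm the amplifier, use the costly transition at $a$, and point from $s$ to the root. Then $J^*=0$ and $\|J_0\|=J_0(a)=1$.

Start at the root. By Lemma 3.1(a), the system reaches $s$ without visiting $a$, and the arc to the root then has Q-factor $A>C$. Since $J(s)$ is either $A$ or $C$, the self-transition has Q-factor at most $(1-\alpha)C+\alpha A<A$. It is selected forever. **Q.E.D.**

### *Sequencers*

All the entries in Lemma 3.1(b) lead to the same node. To carry them out on-line, the stored policy must record which entry comes next.

A sequencer does this for a list of nodes $z_1,\ldots,z_m$. It is attached to an amplifier and has the same input $a$. It contains a node $d$ and cells $q_1,\ldots,q_m$. Cell $q_i$ has a jump to $z_i$, and a source arc of length $\ell+2$ to $q_{i+1}$, where $q_{m+1}=a$.

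*Deterministic version.* Each $q_i$ is the cell of a deterministic latch with $c=(m+1)\alpha^{-\ell-1}\delta^4$. The signal arc of gate $i<m$ has length $\ell+2$ and leads to gate $i+1$. That of gate $m$ has length $5M$ and leads to $a$. Node $d$ has arcs of length $\ell$ to each gate $i$, at cost $(i-1)\delta^4$, and to the root of the amplifier, at cost $m\delta^4$. The sequencer is *armed* if its latches are armed and $d$ points to gate 1.

*Stochastic version.* There are no gates, and the jumps of the cells cost $\delta^6$. Node $d$ has a *bypass arc* of length $3M$ to $a$, and controls $i=0,\ldots,m$ with costs $(m+1-i)\delta^4$. Control 0 is a jump to $q_1$. Control $i\ge1$ follows, with probability $1/2$, an arc of length $\ell$ to $q_i$. Otherwise it follows a jump to $q_{i+1}$ if $i<m$, and an arc of length $\ell$ to the root if $i=m$. The sequencer is *armed* if the source arcs and the bypass are stored.

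**Lemma 3.2:**

(a) An armed sequencer satisfies $J(d)\le\delta^3J(a)$. If $J(a)=O(\delta^4)$, the system passes from $d$ to $a$ without changing the policy.

(b) Let the sequencer and its amplifier be armed, with $J(a)=1$. Suppose that the system starts at $d$, and comes back to $d$ after each jump to a node $z_i$, without otherwise entering these components. Then with probability one it jumps to $z_1,\ldots,z_m$ in this order, with $J(d)=O(\delta^4)$ after each such jump. In the stochastic version each jump may be repeated finitely many times before the next. The system then moves to the root, leaving at $d$ a control for which $J(d)\ge\alpha^\ell J(\mathrm{root})/2$.

(c) Suppose that the sequencer is as left in (b), and $J(a)=O(\delta^7)$. An entry at $q_1$ followed by an entry at $d$ arms it. Each entry leads to $a$. In the stochastic version, repeating an entry changes nothing.

**Proof:** (a) The bound follows from the arc lengths. If $J(a)=O(\delta^4)$, the stored arcs from $d$ to $a$ have Q-factors $O(\delta^7)$, and all their alternatives cost at least $\delta^6$.

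(b) In the deterministic version, suppose that exactly the first $i$ latches have fired. By Eq. (3.2), the arcs from $d$ to their gates have Q-factors at least $(m+1)\delta^4$. The Q-factor of each other arc from $d$ is its cost plus $O(\delta^5)$. Thus $d$ selects gate $i+1$, or the root if $i=m$. In the former case, the signal and source arcs of latch $i+1$ lead to $a$ through armed latches. Their Q-factors are $\Theta(\delta^5)$ and $\Theta(1)$, so the latch fires and leaves $J(d)=O(\delta^4)$.

In the stochastic version, suppose that exactly the first $i$ cells store their jumps. These cells have cost $\delta^6$, and the others have cost $\Theta(1)$. At $d$, each control $j\le i$ has Q-factor $(m+1-j)\delta^4+O(\delta^5)$. Each control $j>i$ has Q-factor $\Theta(1)$, and the bypass has Q-factor $\delta^3$. Thus control $i$ is selected. If it leads to a cell, the source arc of that cell has Q-factor $\Theta(1)$, so the jump is taken. For $i\ge1$ the system repeats $z_i$ or advances, each with probability $1/2$. For $i=0$ it advances with certainty.

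(c) In both versions the cells have a common jump cost, say $c'\ge\delta^6$. When the system arrives at $q_i$, the source arc has Q-factor at most $\alpha^{\ell+2}c'$. The jump has Q-factor $c'$, and the return arc, if present, at least $\alpha^{\ell+1}c'$. Hence all source arcs are restored.

In the stochastic version, $d$ then selects the bypass as in (a), and all these comparisons remain valid on repetition. In the deterministic version, every gate now has cost $\delta^6+O(\delta^7)$, so $d$ selects gate 1. At each gate in turn, the signal arc has Q-factor at most $\alpha^{\ell+2}\delta^6+O(\delta^7)<\delta^6$, and is restored. **Q.E.D.**

### *A Perpetual Oscillation*

**Proof of Prop. 3.1(b):** Choose $h$ with $\alpha^{2\ell}D_h>2$. We use four blocks, indexed modulo 4. Block $j$ consists of a node $s_j$, an amplifier with input $s_{j-1}$ and exit $s_j$, and an attached sequencer whose node $d$ is denoted by $d_j$. Node $s_j$ has an arc of length $\ell$ to $d_j$, and a jump of cost 1 to $s_{j+1}$.

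The list of the sequencer in block $j$ consists of nodes of block $j+2$. It contains first the amplifier nodes in the order of Lemma 3.1(b), then the first cell of the sequencer, and finally $s_{j+2}$. Its length $m$ is the number of amplifier nodes plus two.

Block $j$ is *armed* if both components are armed and $s_j$ points to $d_j$. It is *spent* if its components are as left by Lemmas 3.1(a) and 3.2(b), and $s_j$ stores its jump.

Start at $s_2$, with blocks 2 and 3 armed and blocks 4 and 1 spent. We follow one round of operation. Block 1 is not visited during the round, so $J(s_1)=1$ throughout. In particular, the input costs of blocks 2, 3, and 4 do not depend on their own controls.

Since $J(d_2)\le\delta^3$, the system moves to $d_2$. By Lemma 3.2(b), it begins to jump to the listed nodes of block 4. After each such jump,

$$J(s_2)=O(\delta^4),\qquad J(s_3)=O(\delta^7),$$

where the second relation follows from Lemma 3.2(a).

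Lemmas 3.1(b) and 3.2(c) therefore apply to block 4, and each entry leads to $s_3$. For the last entry, which is at $s_4$, the amplifier and the sequencer's cells have already been restored. Thus $J(d_4)=o(1)$, and $s_4$ selects its arc to $d_4$ as required.

From $s_3$ the system passes through block 3 to $s_2$ without changes, by Lemma 3.2(a), and then returns to $d_2$. The jumps at $s_3$ and $s_2$ are rejected because the alternative arcs have Q-factors $o(1)$.

Once the list is exhausted, block 4 is armed, and the system enters the amplifier of block 2. By Lemma 3.1(a), it arrives at $s_2$ with the cost of the root equal to $D_h+o(1)$. The arc from $s_2$ to $d_2$ now has Q-factor at least

$$\alpha^{2\ell}D_h/2+o(1)>1,$$

so the jump to $s_3$ is selected.

The system is now at $s_3$, with blocks 3 and 4 armed and blocks 1 and 2 spent. This is the initial situation with indices shifted by one, so the rounds continue forever. The cost $J_k(s_1)$ is at least 1 when block 1 is spent, and less than $1/2$ at the start of a round in which block 1 is armed. Hence $J_k$ does not converge. **Q.E.D.**

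**Proof of Prop. 3.1(c):** The preceding proofs apply with probability one to ordinary lookahead in the stochastic version. We show that update-aware lookahead makes the same decisions there.

Consider the round described in the proof of (b). Node $s_1$ stores its jump. It cannot be overwritten within a lookahead from a node of another block, because all arcs into it are long. The stochastic version has no return arcs, so deleting all jumps and the arc from $s_1$ to $d_1$ leaves an acyclic graph. Thus a state overwritten within a lookahead cannot be reached again except through a jump. The two kinds of Q-factors coincide under our convention for jumps, and give the same decisions for large $N$.

The same reasoning applies to the example of (a), with $a$ in place of $s_1$, except for the self-transition at $s$. Its update-aware Q-factor is at most $C<A$, so it is again selected forever. **Q.E.D.**

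## 4. CONCLUDING REMARKS

We have identified two ways in which multistep lookahead can damage on-line PI. First, storing the initial control of a plan can make the rest of the plan appear costly, so that the plan is abandoned. Update-aware lookahead prevents this, and for deterministic systems nothing more is needed. Second, a plan may rely on improving several possible successor states, of which the system visits only one. Simulating the updates does not prevent this. When $\alpha+\alpha^\ell>1$, either effect can be amplified without bound. By contrast, multistep rollout with the fixed base policy $\mu^0$ has a cost function no larger than $J_{\mu^0}$.

Our counterexamples are large and are not meant to describe typical behavior. They do not satisfy the assumption, considered in [Ber21], that no policy has a proper invariant set of states, and they do not use the random exploration proposed there. We do not know whether either of these restores convergence when $\alpha+\alpha^\ell>1$. Another open question is whether Prop. 2.1 has a useful counterpart when policy costs are estimated by truncated simulation.
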